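# Separating the row and column terms of the Hoeffding decomposition on bipartite networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** To first order, a $U$-statistic of a row-column exchangeable matrix fluctuates as the sum of a row term and a column term, both defined through latent variables. We ask whether the observed matrix determines each term, and we answer for every dissociated model and every square-integrable kernel. Given the matrix, the row term is asymptotically Gaussian. Its conditional variance is an explicit maximum over the symmetries of the model, that is, the deformations of the latent variables that leave all interactions unchanged. The main step builds an exact symmetry from a first-order identity, with no assumption of smoothness or finite rank.

The two terms can always be separated in latent block models. In expected degree models, they can be separated for all kernels if and only if one of the two log-degree distributions has infinite Fisher information. In perfectly nested networks, the matrix reveals nothing about them beyond their sum.

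**Keywords.** bipartite networks, Hoeffding decomposition, row-column exchangeability, graphon symmetries, Fisher information, local asymptotic normality

## 1 Introduction

A bipartite network is built from two samples, for instance one of legislators and one of bills. When a network statistic takes an unusual value, either sample may be responsible. This paper determines when the network itself can tell which one.

**Exchangeable matrices.** Let $Y$ be a dissociated row-column exchangeable (RCE) matrix with real entries. It has an Aldous–Hoover–Kallenberg representation $Y_{ij}=\phi(\xi_i,\eta_j,\zeta_{ij})$, with independent uniform variables on $[0,1]$ [8, Corollary 7.23]. We observe its leading $m_N\times n_N$ submatrix $Y_N$, where $m_N+n_N=N$ and $m_N/N\to\rho\in(0,1)$.

**The two leading terms.** A kernel $h$ is a square-integrable function of a $p\times q$ submatrix, symmetric in the rows and in the columns. Let $U_N^h$ be its average over the submatrices of $Y_N$, and let $U^h_\infty=\mathbb E[h]$. Evaluating $h$ on the leading submatrix, set
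$$a_h(x)=p\big(\mathbb E[h\mid\xi_1=x]-U_\infty^h\big),\qquad b_h(y)=q\big(\mathbb E[h\mid\eta_1=y]-U^h_\infty\big).$$
The decomposition of Le Minh, Donnet, Massol and Robin [10, Sections 3–4] gives
$$\sqrt N(U_N^h-U_\infty^h)=R_N+C_N+o_{L^2}(1),\quad R_N=\frac{\sqrt N}{m_N}\sum_{i\le m_N}a_h(\xi_i),\quad C_N=\frac{\sqrt N}{n_N}\sum_{j\le n_N}b_h(\eta_j).\tag{1}$$

They also estimate each conditional expectation consistently, by averaging $h$ over the submatrices through a given row or column. One might expect this to yield $R_N$ and $C_N$. However, the row estimates and the column estimates both average exactly to $U_N^h$. We therefore ask: *can any function of $Y_N$ recover $R_N$, even when the model is known?*

**Earlier work.** The decomposition is refined in [11, 12], which study the limit laws and variances of its terms, but not their realized values. In block models, the observed and complete likelihood ratios agree asymptotically, up to label switching [3, 5]. In the additive Gaussian model, it is classical that a shift of the row effects is confounded with a shift of the column effects. Likelihood theory for parametric crossed models is developed in [7, 14], and the linear non-identifiability of latent positions is discussed in [1].

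For general graphons, the uniqueness theorem [4] and the theory of automorphisms [13] describe *measure-preserving* transformations; see also [16] on rooted motifs. Our question turns out to depend on transformations that do not preserve the measure. We know of no earlier treatment of it for general exchangeable arrays.

**Contribution.** We find the limit of the conditional law of $R_N$ given $Y_N$, with no condition on $\phi$. The only obstacle to recovering $R_N$ is an exact symmetry that trades row effects for column effects. We also obtain local asymptotic normality, with the exact information, for the perturbations of the two node populations that we call intrinsic. This extends the part of [5] concerning group proportions from block models to all dissociated RCE matrices.

**Outline.** Section 2 defines scores and symmetries. Section 3 shows that intrinsic scores which the data cannot see come from symmetries. Section 4 answers the question, and Section 5 computes the answer in common network models. Technical proofs are in the appendices.

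## 2 Scores and symmetries

**Notations.** Let $W(x,y)$ be the law of $\phi(x,y,\zeta_{11})$. For $\ell\in\mathbb Q$, let $w_\ell(x,y)=W(x,y)((-\infty,\ell])$. Integrals with no specified measure are Lebesgue integrals.

A *score* is a pair $c=(a,b)$ of centered functions in $L^2[0,1]$. Scores form a Hilbert space with norm $\|c\|_\rho^2=\rho\int a^2+(1-\rho)\int b^2$. Set
$$S_N(c)=\frac1{\sqrt N}\Big(\sum_{i\le m_N}a(\xi_i)+\sum_{j\le n_N}b(\eta_j)\Big),\qquad D_h=\Big(\frac{a_h}{\rho},\frac{b_h}{1-\rho}\Big).$$
Then $\mathbb E[S_N(c)^2]\to\|c\|_\rho^2$, and (1) becomes
$$\sqrt N(U^h_N-U^h_\infty)=S_N(D_h)+o_{L^2}(1).\tag{2}$$
A kernel can be extended to a larger size without changing its $U$-statistic, so the $D_h$ form a linear space. Let $\mathcal H$ be its closure.

**Hidden scores.** We have
$$\langle D_h,c\rangle_\rho=\mathbb E\Big[h\cdot\Big(\sum_{i\le p}a(\xi_i)+\sum_{j\le q}b(\eta_j)\Big)\Big].\tag{3}$$
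The right side is unchanged when a non-symmetric $h$ is symmetrized. We call $c$ *hidden* if it belongs to $\mathcal K=\mathcal H^\perp$. Equivalently, the right side of (3) vanishes for every bounded function $h$ of a finite submatrix. In particular, $\mathbb E[S_N(c)\mid Y_N]=0$ for hidden $c$.

**Intrinsic scores.** Consider the functions $x\mapsto\mathbb E[h\mid\xi_1=x]$, with $h$ bounded and not necessarily symmetric. They form an algebra, as one sees by multiplying two such $h$ evaluated on submatrices that share only row 1. They are therefore dense in the $L^2$ space of the $\sigma$-field they generate.

We call $(a,b)$ *intrinsic* if $a$ is measurable for this $\sigma$-field and $b$ is measurable for its column analogue. If the expected degree is an injective function of the latent variable on each side, every score is intrinsic. The space $\mathcal I$ of intrinsic scores contains $\mathcal H$, so
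$$\mathcal I=\mathcal H\oplus\mathcal G,\qquad \mathcal G:=\mathcal I\cap\mathcal K.$$

**Definition 2.1.** A *symmetry* with score $(a,b)$ is a family of sub-probability measures $\pi_t,\pi'_t$ on $[0,1]^2$, defined for small $t>0$, with the following properties.

- **(S1)** Their first marginals are at most Lebesgue measure. Their masses are at least $1-\delta_t$, where $\delta_t=o(t^2)$.
- **(S2)** Their second marginals have densities $f_t,g_t$ such that
$$\|\sqrt{f_t}-1-ta/2\|_2+\|\sqrt{g_t}-1-tb/2\|_2=o(t).$$
- **(S3)** $W(\tilde x,\tilde y)=W(x,y)$ for $\pi_t\otimes\pi'_t$-almost every $((x,\tilde x),(y,\tilde y))$.

Rows move from $x$ to $\tilde x$, and columns from $y$ to $\tilde y$. The two populations may change, while every interaction keeps exactly the same law. A basic example is multiplying the row weights of a product graphon by $e^t$ and its column weights by $e^{-t}$. The defect $\delta_t$ allows a few weights to leave their original range.

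## 3 From hidden scores to exact symmetries

**Theorem 3.1.** *Let $Y$ be a dissociated RCE matrix. The score of every symmetry is hidden. Conversely, every hidden intrinsic score is the score of a symmetry.*

The converse rests on two lemmas, proved in Appendices A and B. The first produces vector fields that annihilate the $w_\ell$, and the second integrates them. Below, a polynomial in a sequence involves finitely many coordinates.

**Lemma 3.2.** *Let $(a,b)\in\mathcal G$. There are sequences $u,v,u',v'$ of bounded measurable functions on $[0,1]$ with the following properties.*

*(i) The function $a$ is a function of $u$, and $b$ is a function of $u'$. For every polynomial $P$,*
$$\int\nabla P(u)\cdot v=\int aP(u),\qquad\int\nabla P(u')\cdot v'=\int bP(u').$$

*(ii) For a polynomial $F$ in two sequences, write $F(x,y)$ for $F(u(x),u'(y))$, and set*
$$ZF(x,y)=\nabla_1F\cdot v(x)+\nabla_2F\cdot v'(y).$$
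*For each $\ell$, there are polynomials $F_k$ with $\|F_k-w_\ell\|_1+\|ZF_k\|_1\to0$.*

**Lemma 3.3.** *Under (i), there are $\pi_t,\pi'_t$ satisfying (S1) and (S2), with $f_t,g_t\le e$, such that every polynomial $F$ satisfies*
$$\iint|F(\tilde x,\tilde y)-F(x,y)|\,d\pi_t\,d\pi'_t\le e^2t\,\|ZF\|_1.\tag{4}$$

*Proof of Theorem 3.1.* Take a symmetry and a function $h$ of a $p\times q$ submatrix, with $|h|\le1$. The conditional expectation of $h$ given the row and column variables depends only on the laws $W(\xi_i,\eta_j)$. Integrating it against $\pi_t^{\otimes p}\otimes\pi_t'^{\otimes q}$ and using (S1) and (S3), we get
$$\Big|\mathbb E\Big[h\prod_{i\le p}f_t(\xi_i)\prod_{j\le q}g_t(\eta_j)\Big]-\mathbb E[h]\Big|\le(p+q)\delta_t.\tag{5}$$
By (S2), $f_t=1+ta+o(t)$ and $g_t=1+tb+o(t)$ in $L^1$. Dividing (5) by $t$ shows that (3) vanishes.

Conversely, let $(a,b)\in\mathcal G$ and apply both lemmas. For each $\ell$,
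$$\iint|w_\ell(\tilde x,\tilde y)-w_\ell(x,y)|\,d\pi_t\,d\pi'_t\le(1+e^2)\|F_k-w_\ell\|_1+e^2t\|ZF_k\|_1\xrightarrow[k\to\infty]{}0.$$
The countably many $w_\ell$ determine $W$, so (S3) holds. ∎

**Remark 1.** The word "intrinsic" cannot be dropped. Take the Bernoulli graphon $\frac12+\frac14\sigma(x)\sigma(y)$, where $\sigma=\pm1$ on the two halves of $[0,1]$. Exchanging the halves shows that every $D_h$ is zero, so $(\sigma,0)$ is hidden. For this score and $h=(Y_{11}-\frac12)(Y_{21}-\frac12)$, the left side of (5) is $t^2/16+o(t^2)$. Hence no symmetry has this score.

## 4 Conditional law of the row term

**Theorem 4.1.** *Let $Y$ be a dissociated RCE matrix and let $\mathbb E[h^2]<\infty$. With the convention $0/0=0$, set*
$$\Delta^h=\max\left\{\frac{\left(\int a\,a_h\right)^2}{\rho\int a^2+(1-\rho)\int b^2}\ :\ (a,b)\text{ is the score of a symmetry}\right\}.\tag{6}$$

1. *The smallest mean squared error for predicting $R_N$ from $Y_N$ converges to $\Delta^h$.*
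2. *The conditional law of $R_N-\mathbb E[R_N\mid Y_N]$ given $Y_N$ converges weakly, in probability, to $\mathcal N(0,\Delta^h)$.*
3. *$U$-statistics approach the optimal error: the infimum over kernels $g$ of $\lim_N\mathbb E[(R_N-\sqrt N(U^g_N-U^g_\infty))^2]$ is $\Delta^h$.*

*The same statements hold for $C_N$, with the same $\Delta^h$.*

Let $f_t,g_t\ge0$ have masses $1-o(t^2)$ and satisfy (S2) for a score $c$. With $t=N^{-1/2}$, define
$$L_N(c)=\prod_{i\le m_N}f_t(\xi_i)\prod_{j\le n_N}g_t(\eta_j).$$
Normalizing $f_t$ and $g_t$ multiplies $L_N(c)$ by $1+o(1)$. The expansion for models differentiable in quadratic mean [17, Theorem 7.2 and Lemma 25.14] therefore gives
$$L_N(c)=\exp\big(S_N(c)-\tfrac12\|c\|_\rho^2\big)+o_{\mathbb P}(1).\tag{7}$$
The means of $L_N(c)$ tend to 1, which is the mean of the limit law. Hence $L_N(c)$ is uniformly integrable.

**Lemma 4.2.** *Let $c\in\mathcal G$, and build $L_N(c)$ from a symmetry. Then $\mathbb E[L_N(c)\mid Y_N]\to1$ in $L^1$. Moreover, the conditional law $\nu_N$ of $S_N(c)$ given $Y_N$ converges weakly, in probability, to $\mathcal N(0,\|c\|_\rho^2)$.*

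*Proof.* The symmetry exists by Theorem 3.1. Apply (5) with $(p,q)=(m_N,n_N)$ and $t=N^{-1/2}$. Since $N\delta_t\to0$, the supremum over $h$ gives the first claim.

This claim also applies to $\kappa c$, for every $\kappa\in\mathbb Q$. Put $\psi_\kappa(s)=\exp(\kappa s-\kappa^2\|c\|_\rho^2/2)$. By (7),
$$\limsup_N\mathbb E\Big|\int\min(\psi_\kappa,M)\,d\nu_N-1\Big|\le\sup_N\mathbb E(L_N(\kappa c)-M)_+\xrightarrow[M\to\infty]{}0.$$
The random measures $\nu_N$ are tight because $S_N(c)$ is tight. Any subsequential limit $\nu$ thus satisfies $\int\psi_\kappa\,d\nu=1$ for all rational $\kappa$, almost surely. These identities characterize the stated Gaussian law. ∎

*Proof of Theorem 4.1.* We have $R_N=S_N(r)+o_{L^2}(1)$, where $r=(a_h/\rho,0)\in\mathcal I$. Write $r=r_1+r_2$, with $r_1\in\mathcal H$ and $r_2\in\mathcal G$.

Approximating $r_1$ by some $D_g$ and using (2) shows that $S_N(r_1)-\mathbb E[S_N(r_1)\mid Y_N]\to0$ in $L^2$. Also $\mathbb E[S_N(r_2)\mid Y_N]=0$. Therefore
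$$R_N-\mathbb E[R_N\mid Y_N]=S_N(r_2)+o_{L^2}(1).$$
Together with Lemma 4.2, this proves the first two statements with the constant $\|r_2\|_\rho^2$. The third follows from $\inf_g\|r-D_g\|_\rho=\|r_2\|_\rho$.

For hidden $c=(a,b)$, we have $\int aa_h=\langle r,c\rangle_\rho=\langle r_2,c\rangle_\rho$. So the ratio in (6) has maximum $\|r_2\|_\rho^2$ over *any* set lying between $\mathcal G$ and $\mathcal K$. By Theorem 3.1, the scores of symmetries form such a set. The statements for $C_N$ follow from (1). ∎

**Attributing a change to the rows or to the columns.** Let $Q_N^c$ be the law of $Y_N$ when the latent variables have probability densities $f_t,g_t$ satisfying (S2), with $t=N^{-1/2}$. Let $Q^0_N$ be the original law. Preservation of local asymptotic normality under loss of information is studied abstractly in [9]. Here the loss can be identified exactly.

**Corollary 4.3.** *Let $c\in\mathcal I$, and let $c_1$ be its projection on $\mathcal H$. Then*
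$$\frac{dQ_N^c}{dQ_N^0}(Y_N)=\exp\big(S_N(c_1)-\tfrac12\|c_1\|_\rho^2\big)+o_{\mathbb P}(1).$$
*For $c,c'\in\mathcal I$, we have $\|Q_N^c-Q_N^{c'}\|_{TV}\to0$ if and only if $c-c'$ is the score of a symmetry.*

*Proof.* Let $c_2=c-c_1\in\mathcal G$ and $M_N=\exp(\mathbb E[S_N(c_1)\mid Y_N]-\|c_1\|_\rho^2/2)$. By (7), $L_N(c)=M_NL_N(c_2)+o_{\mathbb P}(1)$. On the $Y_N$-measurable event $\{M_N\le K\}$, the remainder is uniformly integrable, so it tends to zero in $L^1$. Since $M_N$ is tight, Lemma 4.2 gives $\mathbb E[L_N(c)\mid Y_N]=M_N+o_{\mathbb P}(1)$, which is the expansion.

These likelihood ratios are uniformly integrable. Their $L^1$ distance thus vanishes in the limit if and only if $c_1=c_1'$, that is, $c-c'\in\mathcal G$. Theorem 3.1 concludes. ∎

**Remark 2.** Some kernel has $\Delta^h>0$ exactly when there is $(a,b)\in\mathcal G$ with $(a,0)\notin\mathcal G$. By Corollary 4.3, the row change $(a,0)$ is then detectable with nontrivial power. Yet no test can distinguish it from the column change $(0,-b)$.

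## 5 Examples of network models

The three propositions of this section are proved in Appendix C.

**Latent block models.** Discreteness on one side is enough to separate the two terms.

**Proposition 5.1.** *If $h$ is bounded and the law of $a_h(\xi_1)$ is singular with respect to Lebesgue measure, then $\Delta^h=0$.*

The map $h\mapsto\sqrt{\Delta^h}$ is continuous in $L^2$, and the roles of rows and columns can be exchanged. Hence $\Delta^h=0$ for all kernels as soon as one side has countably many types, whatever the other side is.

**Bilinear models.** Suppose that $W(x,y)=Q_{\alpha(x)\cdot\beta(y)}$, where $(Q_s)$ is a measurable family of distinct laws indexed by an interval. Here $\alpha,\beta:[0,1]\to\mathbb R^d$, and neither takes almost all its values in a proper linear subspace.

Let $\mathcal L$ be the space of scores $(a,b)$, with $a$ a function of $\alpha$ and $b$ a function of $\beta$, such that some $d\times d$ matrix $M$ satisfies
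$$\int\nabla\varphi(\alpha)\cdot M\alpha=\int a\,\varphi(\alpha),\qquad-\int\nabla\varphi(\beta)\cdot M^T\beta=\int b\,\varphi(\beta)\tag{8}$$
for all $\varphi\in C^1_c(\mathbb R^d)$. Since $M$ determines $(a,b)$, we have $\dim\mathcal L\le d^2$.

**Proposition 5.2.** *We have $\mathcal G\subset\mathcal L\subset\mathcal K$. The maximum in (6) can therefore be taken over $\mathcal L$.*

**Expected degree models.** In the Bipartite Expected Degree Distribution model used in [10], the entries are Bernoulli or Poisson with conditional mean $\lambda f(\xi_i)g(\eta_j)$. The functions $f,g$ are positive and bounded, with integral 1. Let $I_f$ be the Fisher information of $\log f(\xi_1)$. It equals $\int\varrho'^2/\varrho$ if this variable has an absolutely continuous density $\varrho$, and $+\infty$ otherwise. Define $I_g$ likewise.

**Corollary 5.3.** *We have $\Delta^h=0$ for all kernels if and only if $I_f=\infty$ or $I_g=\infty$. If $h$ is the symmetrized product of $k$ distinct entries, then*
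$$\Delta^h=\frac{k^2\,(U_\infty^h)^2}{\rho I_f+(1-\rho)I_g}.$$

*Proof.* Here $d=1$. For $M=1$, equations (8) say that $a=-(\varrho'/\varrho)(\log f)$, and similarly for $b$ with the opposite sign. So $\mathcal L=\{0\}$ unless both informations are finite. When they are, $\mathcal L$ is spanned by a score with $\int a^2=I_f$ and $\int b^2=I_g$.

If the product uses $d_i$ entries of row $i$, then $a_h=U_\infty^h\sum_i(f^{d_i}/\int f^{d_i}-1)$. By (8), $\int af^{d_i}=d_i\int f^{d_i}$. Hence $\int aa_h=kU_\infty^h$. ∎

For the power laws simulated in [10], $-\log f$ is a shifted exponential variable, so both terms can be recovered. Suppose instead that $-\log f$ and $-\log g$ are shifted Gamma$(3,1)$ variables, so that $I_f=I_g=1$. For the network density and $\rho=1/2$, the row term has limiting variance $74\lambda^2/27$, of which $\lambda^2$ remains after observing the network.

**Monotone graphons.** Among smooth increasing graphons, only additive models confound rows and columns.

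**Proposition 5.4.** *Let $W(x,y)$ be Bernoulli with mean $w(x,y)$, where $w$ is $C^1$ on $(0,1)^2$ with positive partial derivatives. Then $\Delta^h>0$ for some kernel if and only if*
$$w(x,y)=\Lambda(\alpha(x)+\beta(y))$$
*for continuous, strictly increasing $\Lambda,\alpha,\beta$ such that $\alpha(\xi_1)$ and $\beta(\eta_1)$ have finite Fisher information.*

**Nested networks.** Let $Y_{ij}=\mathbf 1\{\xi_i>\eta_j\}$. As for two-sample rank statistics, giving both samples the density $1+ta$, with $a$ bounded and centered, does not change the law of $Y$. So every score $(a,a)$ is hidden, and $b_h=-a_h$. It follows that $(a_h/\rho,0)=(1-\rho)D_h+(a_h,a_h)$. For every kernel,
$$\mathbb E[R_N\mid Y_N]=(1-\rho)\sqrt N(U_N^h-U_\infty^h)+o_{L^2}(1),\qquad\Delta^h=\int a_h^2.$$
The whole network thus predicts the row term no better than the single number $U_N^h$.

## Appendix A. Proof of Lemma 3.2

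We use the eigenfunction embedding of Lovász and Szegedy [13] and differentiate it in the direction of the score.

### A.1 Rooted motifs

Let $\Omega$ be the disjoint union of a row copy and a column copy of $[0,1]$, called the sides. Let $c\in L^2(\Omega)$ equal $a$ on the row side and $b$ on the column side. Extend each $w_\ell$ symmetrically to $\Omega^2$, with value zero within a side.

A *motif* $G$ is a finite simple graph with $r$ pairwise non-adjacent roots. Each vertex is assigned a side, and each edge a rational $\ell$. Multiply the $w_\ell$ along the edges and the side indicators at the vertices. Integrating over the non-root variables gives a function $\tau_G$ on $\Omega^r$. Define $\dot\tau_G$ in the same way, with the extra factor $\sum c(x_v)$, summed over the non-roots.

Let $\mathcal T_r$ be the $L^\infty$-closure of the span of the pairs $(\tau_G,\dot\tau_G)$. Gluing motifs along their roots shows that $\mathcal T_r$ is stable under the product
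$$(\tau,\dot\tau)(\sigma,\dot\sigma)=(\tau\sigma,\ \dot\tau\sigma+\tau\dot\sigma).$$
The integrand of $\tau_G$ is either zero or the conditional expectation of a product of indicators $\mathbf 1\{Y_{ij}\le\ell\}$ over distinct entries. Since $c$ is hidden,
$$\int_{\Omega^r}\Big(\dot\tau+\tau\sum_{i\le r}c(x_i)\Big)=0\qquad\text{for }(\tau,\dot\tau)\in\mathcal T_r.\tag{9}$$
Such products of indicators span a dense subspace of the square-integrable functions of a submatrix. Since $c$ is intrinsic,
$$c\text{ is an }L^2\text{-limit of linear combinations of one-rooted functions }\tau_G.\tag{10}$$

### A.2 Derivatives of the eigenfunctions

Fix $\ell$, and let $T$ be the integral operator with kernel $w=w_\ell$. Its spectrum lies in $[-1,1]$. Let $(e_k)$ be orthonormal eigenfunctions for its nonzero eigenvalues $\lambda_k$. Define them everywhere by $\lambda_ke_k(x)=\int w_xe_k$, where $w_x=w(x,\cdot)$. Put $c_{kl}=\int c\,e_ke_l$. Bessel's inequality gives
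$$\sum_k\lambda_k^2e_k(x)^2\le1,\qquad\sum_{k,l}\lambda_l^2c_{kl}^2\le\sum_l\lambda_l^2\int c^2e_l^2\le\|c\|_2^2.\tag{11}$$

Let $\theta\in C^2[-1,1]$ satisfy $\theta(0)=\theta'(0)=0$. Write $\theta[s,s']$ for its divided difference, equal to $\theta'(s)$ when $s=s'$. In the manner of the Daleckii–Krein formula, define
$$K_\theta(x,y)=\sum_k\lambda_k\theta(\lambda_k)e_k(x)e_k(y),\qquad\dot K_\theta(x,y)=\sum_{k,l}\lambda_k\lambda_l\,\theta[\lambda_k,\lambda_l]\,c_{kl}\,e_k(x)e_l(y).$$
We have $|\theta[s,s']|\le\|\theta''\|_\infty\max(|s|,|s'|)$. By (11) and Cauchy–Schwarz, both series converge absolutely at every point, and
$$|K_\theta|\le\|\theta''\|_\infty,\qquad|\dot K_\theta|\le2\|\theta''\|_\infty\|c\|_2.\tag{12}$$

Take $\theta(s)=s^{j-1}$ with $j\ge3$. For $x,y$ outside a fixed null set, $w_x$ and $w_y$ lie in the closed span of the $e_k$. Expanding them gives
$$K_\theta(x,y)=\int w_x\,T^{j-2}w_y,\qquad\dot K_\theta(x,y)=\sum_{i=1}^{j-1}\int c\,(T^{i-1}w_x)(T^{j-1-i}w_y).$$
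In each product, one expansion converges uniformly, because $T$ maps $L^2$ boundedly into $L^\infty$. The other converges in $L^2$.

These are the motif functions of a path with $j$ edges, summed over the assignments of sides. When the two ends coincide, they are those of a cycle. By (12) and polynomial approximation in $C^2$,
$$\big(K_\theta(x_i,x_{i'}),\dot K_\theta(x_i,x_{i'})\big)\in\mathcal T_r\tag{13}$$
for all admissible $\theta$ and all $i,i'\le r$, including $i=i'$.

Next, we show that **$c_{kl}=0$ whenever $\lambda_k=\lambda_l$**. Fix an eigenvalue $\lambda\ne0$. Choose $\theta$ supported near $\lambda$, away from the rest of the spectrum, with $\theta(\lambda)=0$ and $\theta'(\lambda)=1$. Then $K_\theta=0$ and
$$\dot K_\theta(x,x)=\lambda^2\sum_{\lambda_k=\lambda_l=\lambda}c_{kl}e_k(x)e_l(x).$$
Multiply the pair (13) by a one-rooted motif and apply (9). This gives $\int\tau_G(x)\dot K_\theta(x,x)\,dx=0$. By (10), we may replace $\tau_G$ with $c$. Hence $\sum_{\lambda_k=\lambda_l=\lambda}c_{kl}^2=0$, as claimed.

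Now set
$$\dot e_k=\sum_{l:\,\lambda_l\ne\lambda_k}\frac{\lambda_lc_{kl}}{\lambda_k-\lambda_l}\,e_l.$$
Since $\lambda_k$ is isolated, (11) shows that this series converges uniformly to a bounded function. For $\theta$ vanishing near zero, we obtain the finite sum
$$\dot K_\theta(x,y)=\sum_k\lambda_k\theta(\lambda_k)\big(\dot e_k(x)e_k(y)+e_k(x)\dot e_k(y)\big).\tag{14}$$

### A.3 Proof of (i)

Enumerate by $\nu\ge1$ the eigenspaces of all the $w_\ell$ with nonzero eigenvalue. Let $u_\nu:\Omega\to\mathbb R^{d_\nu}$ list the $e_k$ in the $\nu$-th eigenspace, and let $\dot u_\nu$ list the corresponding $\dot e_k$. Add the indicator $u_0$ of the row side, with $\dot u_0=0$.

The compact group $\mathbb O=\prod_{\nu\ge1}O(d_\nu)$ acts on the values of $u$. It therefore acts on polynomials and on linear functionals of polynomials. Consider the functionals
$$\mathsf m(P)=\int_\Omega P(u),\qquad\dot{\mathsf m}(P)=\int_\Omega\big(\nabla P(u)\cdot\dot u+cP(u)\big).$$
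We show that $\dot{\mathsf m}$ is tangent to the orbit of $\mathsf m$. Let $\mathcal P_j$ be the space of polynomials of degree at most $j$ in the blocks $0,\dots,j$. Let $\mathsf m_j,\dot{\mathsf m}_j\in\mathcal P_j^*$ be the restrictions, and let $H_j\subset\mathbb O$ be the stabilizer of $\mathsf m_j$. These groups decrease to the stabilizer $H$ of $\mathsf m$.

**Step 1: every invariant polynomial $I$ on $\mathcal P_j^*$ satisfies $dI(\mathsf m_j)\dot{\mathsf m}_j=0$.** We may assume that $I$ is homogeneous of degree $r$. Then $I(\mathsf n)=\mathsf n^{\otimes r}(Q)$ for an invariant polynomial $Q$ in $r$ points.

By the first fundamental theorem for orthogonal groups [18], $Q(u(x_1),\dots,u(x_r))$ is a polynomial in the $u_0(x_i)$ and the inner products $u_\nu(x_i)\cdot u_\nu(x_{i'})$. Each inner product is some $K_\theta(x_i,x_{i'})$. By (14), its derivative along $\dot u$ is $\dot K_\theta(x_i,x_{i'})$. Hence $(Q,\sum_i\nabla_iQ\cdot\dot u(x_i))\in\mathcal T_r$, and the claim is (9).

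**Step 2: $H$ fixes $\dot{\mathsf m}$.** Let $g\in H$. The coordinates of $u$ are bounded, so the image of Lebesgue measure under $u$ is determined by its moments. It is therefore preserved by $g$.

Each $w_\ell$ is an $L^2$-limit of combinations of the $u_\nu(x)\cdot u_\nu(y)$. It is thus a $g$-invariant function of $(u(x),u(y))$, almost everywhere. So one-rooted motif functions are $g$-invariant functions of $u$, and by (10) so is $c$.

The matrices $B_{\nu\nu'}=\int c\,u_\nu u_{\nu'}^T$ then satisfy $g_\nu B_{\nu\nu'}=B_{\nu\nu'}g_{\nu'}$. By its definition, $\dot u$ is consequently a $g$-equivariant function of $u$. A change of variables gives $\dot{\mathsf m}(P\circ g)=\dot{\mathsf m}(P)$.

**Step 3: the $H_j$-average of $\dot{\mathsf m}_j$ is tangent to the orbit of $\mathsf m_j$.** This is a standard slice argument (see [15]). Give $\mathcal P_j^*$ an invariant inner product, and let $\mathsf n$ be the component of the average normal to the orbit. It is fixed by $H_j$.

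For $z$ near the orbit, let $g\mathsf m_j$ be the nearest point of the orbit and set $\psi(z)=\langle z-g\mathsf m_j,g\mathsf n\rangle$. This function is well defined, smooth and invariant, and $\nabla\psi(\mathsf m_j)=\mathsf n$. Approximating it in $C^1$ by polynomials and averaging over the group shows that $\mathsf n$ is a limit of gradients of invariant polynomials at $\mathsf m_j$.

These gradients are fixed by $H_j$ and, by Step 1, orthogonal to $\dot{\mathsf m}_j$. They are therefore orthogonal to its average. Hence $\mathsf n=0$.

**Step 4: conclusion.** Fix $i$ and let $j\to\infty$. By Step 2 and compactness, the $H_j$-average of $\dot{\mathsf m}_i$ converges to $\dot{\mathsf m}_i$. Restricting Step 3 to $\mathcal P_i$, we find that $\dot{\mathsf m}_i$ is tangent to the orbit of $\mathsf m_i$. That is, some skew-symmetric matrices $A=(A_\nu)_{1\le\nu\le i}$, with $A_0=0$, satisfy
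$$\dot{\mathsf m}(P)=\int\nabla P(u)\cdot Au\qquad\text{for }P\in\mathcal P_i.$$

The solutions form a nonempty finite-dimensional affine space. The projections to level $i$ of the solution spaces at higher levels decrease, so they stabilize. The stabilized spaces project onto one another. We can thus choose one sequence $A$ that works for all $P$.

Set $v=Au-\dot u$. Then $\int_\Omega\nabla P(u)\cdot v=\int_\Omega cP(u)$. Since $v_0=0$, multiplying $P$ by $u_0$ or $1-u_0$ gives the same identity on each side. The restrictions of $u,v$ to the two sides satisfy (i).

### A.4 Proof of (ii)

This step plays the role of the commutator estimate of DiPerna and Lions [6]. Let $\theta:\mathbb R\to[0,1]$ be smooth, equal to 0 near zero and to 1 outside $[-1,1]$. Put $\theta_\varepsilon=\theta(\cdot/\varepsilon)$.

The function $K_{\theta_\varepsilon}$ is a finite combination of the $u_\nu(x)\cdot u_\nu(y)$, and it tends to $w_\ell$ in $L^2$. Since the $A_\nu$ are skew-symmetric, (14) gives $ZK_{\theta_\varepsilon}=-\dot K_{\theta_\varepsilon}$. For $|s|\le|s'|$, we have
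$$|ss'\,\theta_\varepsilon[s,s']|\le C|s|\,\mathbf 1\{|s|\le\varepsilon\}.$$
Indeed, the left side vanishes if $|s|>\varepsilon$. If $|s'|\le2\varepsilon$, use $|\theta_\varepsilon'|\le\|\theta'\|_\infty/\varepsilon$. In the remaining case, use $|s'|\le2|s'-s|$. By (11),
$$\|\dot K_{\theta_\varepsilon}\|_2^2\le2C^2\sum_{l:\,|\lambda_l|\le\varepsilon}\ \sum_k\lambda_l^2c_{kl}^2\xrightarrow[\varepsilon\to0]{}0.\qquad∎$$

## Appendix B. Proof of Lemma 3.3

We follow the projection and smoothing scheme of the superposition principle [2]. We add a stopping rule that discards a mass $o(t^2)$. The construction is described for the rows and is the same for the columns.

**Smoothing.** Number the scalar coordinates of $u$. Let $z^k=u_{\le k}(\xi_1)+\Gamma_k/k$, where $\Gamma_k$ is an independent standard Gaussian vector in $\mathbb R^k$. Let $\varrho$ be the density of $z^k$, and set
$$V(z)=\mathbb E[v_{\le k}(\xi_1)\mid z^k=z],\qquad s(z)=\mathbb E[a(\xi_1)\mid z^k=z].$$
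These functions are smooth, and each coordinate of $V$ is bounded uniformly in $k$. Identity (i) extends to $C^1$ functions of finitely many coordinates. Applied to the Gaussian kernel, it gives $\operatorname{div}(V\varrho)=-s\varrho$.

Let $\Phi_r$ be the flow of $V$, and let $J_r(z)=\int_0^rs(\Phi_{r'}z)\,dr'$. Liouville's formula yields
$$\varrho(\Phi_rz)\det D\Phi_r(z)=\varrho(z)\,e^{-J_r(z)}.\tag{15}$$

**Stopping.** Let $B=\{z:\int_0^t|s(\Phi_rz)|\,dr\le1\}$. By (15), the image of $\mathbf 1_B\varrho$ under $\Phi_r$ is at most $e\varrho$, for all $r\le t$.

For $z\notin B$, let $\sigma\le t$ be the first time at which the integral of $|s|$ reaches 1. Put $\hat s=|s|\mathbf 1\{|s|>1/(2t)\}$. Then $\int_0^\sigma\hat s(\Phi_rz)\,dr\ge1/2$, so $1\le4t\int_0^\sigma\hat s(\Phi_rz)^2dr$. Since $|J_r|\le1$ before time $\sigma$, (15) gives
$$\int_{B^c}\varrho\le4e\,t^2\int\hat s^2\varrho\le\delta_t=o(t^2).\tag{16}$$
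The bound is uniform in $k$, because the squares of the conditional expectations of $a\in L^2$ are uniformly integrable. Reversing time gives the same bound for the complement of $\Phi_t(B)$.

**The measures $\pi_t$.** Consider the image of $\mathbf 1_B\varrho$ under $z\mapsto(z,\Phi_tz)$, as a measure on $\mathbb R^{\mathbb N}\times\mathbb R^{\mathbb N}$. The laws of $z^k$ converge weakly to the law $\mu$ of $u(\xi_1)$, so these images are tight.

For each $t$, take a subsequential limit. It has mass at least $1-\delta_t$, first marginal at most $\mu$, and second marginal at most $e\mu$. Lift each of its two coordinates to $[0,1]$, using the conditional law of $\xi_1$ given $u(\xi_1)$. This defines $\pi_t$, which satisfies (S1) and $f_t\le e$.

**Proof of (4).** At level $k$, differentiate $F$ along the row and column flows. By the bound $e\varrho$ on each side and Jensen's inequality, the level-$k$ version of the left side of (4) is at most
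$$e^2t\;\mathbb E\big|\nabla_1F(z^k,z'^k)\cdot v(\xi_1)+\nabla_2F(z^k,z'^k)\cdot v'(\eta_1)\big|.$$
This tends to $e^2t\|ZF\|_1$. The integrand in (4) is nonnegative and continuous in the coordinates, so the inequality passes to the weak limit.

**Proof of (S2).** Fix $\varepsilon>0$. Choose a bounded Lipschitz function $\bar a$ of finitely many coordinates with $\|a-\bar a(u)\|_2\le\varepsilon$. Jensen's inequality gives $\limsup_k\int(s-\bar a)^2\varrho\le\varepsilon^2$.

At level $k$, the second marginal has a density $f$ with respect to $\varrho$, and $f\circ\Phi_t=\mathbf 1_Be^{J_t}$ by (15). Along the flow, $\bar a$ is Lipschitz uniformly in $k$. So for small $t$ and $z\in B$,
$$\big|e^{J_t(z)/2}-1-\tfrac t2\bar a(\Phi_tz)\big|\le\int_0^t|s-\bar a|(\Phi_rz)\,dr+C_{\bar a}t^2.$$
Square and integrate, using (15) on $\Phi_t(B)$ and (16) on its complement. This gives
$$\limsup_k\int\big(\sqrt f-1-\tfrac t2\bar a\big)^2\varrho\le2e^2t^2\varepsilon^2+C'_{\bar a}t^4+4\delta_t.$$

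The integral is the squared Hellinger distance between $f\varrho$ and $(1+t\bar a/2)^2\varrho$. This distance is jointly lower semicontinuous under weak convergence. Hence
$$\limsup_{t\to0}\ t^{-1}\|\sqrt{f_t}-1-ta/2\|_2\le(e\sqrt2+\tfrac12)\varepsilon.$$
Since $\pi_t$ does not depend on $\varepsilon$, (S2) follows. ∎

## Appendix C. Proofs for the examples of Section 5

*Proof of Proposition 5.1.* Let $(a,b)$ be hidden. Put $h^0=p(h-U^h_\infty)$ and
$$\dot a_h(x)=\mathbb E\Big[h^0\cdot\Big(\sum_{i=2}^pa(\xi_i)+\sum_{j=1}^qb(\eta_j)\Big)\ \Big|\ \xi_1=x\Big].$$
Apply (3) to the product of $k$ copies of $h^0$ sharing only row 1. This gives $\int(a\,a_h^k+k\,a_h^{k-1}\dot a_h)=0$. By polynomial approximation,
$$\int\varphi'(a_h)\,\dot a_h=-\int\varphi(a_h)\,a\qquad\text{for }\varphi\in C^1(\mathbb R).$$

Let $\sigma$ be the image of the signed measure $\dot a_h(x)\,dx$ under $a_h$. Its distributional derivative is a finite measure, so $\sigma$ has a density. It is also singular by assumption, so $\sigma=0$. Taking $\varphi(s)=s$ gives $\int aa_h=0$. ∎

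*Proof of Proposition 5.2.* Let $(a,b)\in\mathcal L$. Let $X$ list the vectors $\alpha(\xi_i)$ and $\beta(\eta_j)$, for $i\le p$ and $j\le q$. Let $\Phi_r$ act by $e^{rM}$ on the row vectors and by $e^{-rM^T}$ on the column vectors. With $S=\sum a(\xi_i)+\sum b(\eta_j)$, equations (8) give
$$\mathbb E[\varphi(\Phi_1X)]-\mathbb E[\varphi(X)]=\int_0^1\mathbb E[S\,\varphi(\Phi_rX)]\,dr\qquad\text{for }\varphi\in C^1_c.\tag{17}$$
This is an identity between finite signed measures, so it extends to bounded Borel functions. For bounded $h$, $\mathbb E[h\mid X]$ is a function of the inner products, which $\Phi_r$ preserves. Thus $\mathbb E[Sh]=0$, and $\mathcal L\subset\mathcal K$.

Now let $(a,b)\in\mathcal G$. Being intrinsic, $a$ and $b$ are functions of $\alpha$ and $\beta$. Theorem 3.1 provides a symmetry with
$$\alpha(\tilde x)\cdot\beta(\tilde y)=\alpha(x)\cdot\beta(y)\quad\text{almost everywhere.}$$
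All four marginals tend to Lebesgue measure in total variation. So for small $t$, each of these four vectors still spans $\mathbb R^d$. Choose $d$ typical pairs $(y,\tilde y)$ whose $\beta(\tilde y)$ form a basis. Solving the resulting linear system gives $\alpha(\tilde x)=G_t\alpha(x)$ for some matrix $G_t$. Substituting back shows that $G_t$ is invertible and $\beta(\tilde y)=G_t^{-T}\beta(y)$.

The laws of $G_t\alpha$ and $G_t^{-T}\beta$ converge to those of $\alpha$ and $\beta$. By the spanning assumption, $G_t$ and $G_t^{-1}$ remain bounded. The limit points of $G_t$ lie in the compact group $H$ of matrices $g$ such that $g\alpha\sim\alpha$ and $g^{-T}\beta\sim\beta$ in law. We can thus write $G_t=e^{M_t}g_t$, with $g_t\in H$ and with $M_t\to0$ in a fixed complement of the Lie algebra of $H$. By (S1) and (S2),
$$\int\nabla\varphi(\alpha)\cdot M_t\alpha+o(|M_t|)=t\int a\,\varphi(\alpha)+o(t),$$
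and similarly for the columns.

Suppose that $|M_t|/t$ is unbounded. Then a limit point $M$ of $M_t/|M_t|$ solves (8) with $a=b=0$. By (17), applied to the multiples of $M$, it lies in the Lie algebra of $H$, which is a contradiction. Hence $M_t/t$ has a limit point, and this limit solves (8). ∎

*Proof of Proposition 5.4.* Suppose that $w$ has the stated form. Apply Proposition 5.2 to $e^\alpha$ and $e^\beta$. As in Corollary 5.3, $\mathcal L$ contains a score with $a=-(\varrho'/\varrho)(\alpha)$, where $\varrho$ is the density of $\alpha(\xi_1)$. For $h=Y_{11}$, we have $a_h=D(\alpha)$, with $D$ bounded and strictly increasing. Hence $\int aa_h=\int\varrho\,dD>0$.

Conversely, if $\Delta^h>0$, there is a symmetry whose score has $a\ne0$. By continuity, (S3) holds on the supports of $\pi_t$ and $\pi'_t$ in $(0,1)^2$. Strict monotonicity of $w$ forces both supports to be graphs of increasing maps. Equating the masses below $x$ and below $\tilde x$ gives, uniformly on the supports,
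$$\tilde x=x+tA(x)+o(t),\qquad\tilde y=y+tB(y)+o(t),$$
where $A(x)=-\int_0^xa$ and $B(y)=-\int_0^yb$. By (S1), the first coordinates of the supports become dense as $t\to0$. So (S3) yields
$$A(x)\,\partial_xw+B(y)\,\partial_yw=0\quad\text{on }(0,1)^2.$$

Since $A\not\equiv0$, neither $A$ nor $B$ vanishes in $(0,1)$, and their signs are opposite. Changing both signs if necessary, assume $A>0>B$. Define $\alpha$ and $\beta$ by $\alpha'=1/A$ and $\beta'=-1/B$. In these coordinates $\partial_\alpha w=\partial_\beta w>0$, so $w=\Lambda(\alpha+\beta)$ with $\Lambda$ strictly increasing.

The density of $\alpha(\xi_1)$ is $A\circ\alpha^{-1}$. It tends to zero at both ends of the range of $\alpha$, and its logarithmic derivative is $-a\circ\alpha^{-1}$. Its Fisher information is therefore $\int a^2<\infty$. The same argument applies to $\beta$. ∎
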